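# Optimal Rates for PAC-Bayes Derandomization: Applications to Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes theorems certify a randomly drawn hypothesis, whereas most applications deploy a single one. Leblanc and Germain (2025) connect the two by conditioning on the errors of the deployed hypothesis. Their conditional theorem needs that hypothesis to be fixed in advance, and their bound for learned hypotheses has a bias that does not vanish with the sample size. We prove a conditional PAC-Bayes theorem that holds for all hypotheses at once, together with a two-sided derandomization bound whose rate is optimal up to a universal constant. For majority votes, we cover Categorical, Dirichlet and Gaussian posteriors, with no dependence on the number of classes. The same proof gives the optimal margin bound for voters of finite VC-dimension, answering a question of Larsen and Schalburg (2025).

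## 1 Introduction

PAC-Bayes theory (McAllester, 1998) bounds the average risk of hypotheses drawn from a learned posterior. A guarantee for one deterministic predictor requires a further step, called derandomization. The oldest example is the factor-2 bound for the majority vote (Langford and Shawe-Taylor, 2002).

Leblanc and Germain (2025) organize this step around two conditional Gibbs risks: one on the examples that a hypothesis $h$ classifies correctly, and one on those it misclassifies. Their *conditional PAC-Bayes theorem* estimates both, provided that $h$ does not depend on the sample. For a learned $h$, their *triple bound* replaces the estimates by worst-case values, found by solving a partition problem. The resulting *partition bound* generally does not converge to the risk of $h$, and it is unavailable for multi-class Gaussian posteriors.

Margin theory gives bounds without this bias. The optimal rate is known for finitely many binary voters, in terms of their number (Larsen and Schalburg, 2025). For voters of finite VC-dimension, it is known when no training example has a small margin (Høgsgaard, 2026).

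**Contributions.** We remove the requirement that $h$ be fixed in advance, and we replace the worst-case values by a deviation term of optimal order (Theorem 1 and Proposition 3). Complexity is measured by the smaller of the KL divergence and the VC-dimension, so both margin results above become special cases. We also treat multi-class votes (Proposition 5). These results rest on a new relative deviation inequality that assumes only a bound on Rademacher averages (Theorem 2). The gains are in scope and in rate. Our universal constants are large, and Section 5 explains what this means for numerical certificates.

## 2 Background and definitions

**Prediction problem.** The sample $S=(z_1,\dots,z_m)$ consists of independent examples $z=(x,y)$ drawn from $\mathcal D$. The loss $\ell(h,z)$ takes values in $\{0,1\}$. We write $\mathcal D[\cdot]$ and $S[\cdot]$ for the true and empirical mean of a function, or probability of an event. For a predictor $h$, let
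$$E_i=\{z:\ell(h,z)=i\},\qquad m_i=m\,S[E_i],\qquad R_{\mathcal D}(h)=\mathcal D[E_1],\qquad R_S(h)=S[E_1].$$
The letter $C$ denotes universal constants that may change from line to line. We make the usual assumption that all suprema are measurable.

**PAC-Bayesian framework.** Fix a prior $P$ on a hypothesis space $\mathcal H$. Let $v\le\infty$ be the VC-dimension of $\{\ell(h',\cdot):h'\in\mathcal H\}$. For a posterior $Q$, set
$$\mathcal I_Q(z)=\mathop{\mathbb E}_{h'\sim Q}\ell(h',z),\qquad \kappa(Q)=1+\min\{\mathrm{KL}(Q\|P),\,v\}.$$
The Gibbs risk is $R_{\mathcal D}(Q)=\mathcal D[\mathcal I_Q]$. The conditional Gibbs risks are $R_{\mathcal D}(Q\mid E_i)=\mathcal D[\mathcal I_Q\mid E_i]$, and likewise for $S$. We compare Bernoulli parameters with the binary relative entropy $\mathrm{kl}$ or with
$$\mathrm{hel}^2(q,p)=(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2 .$$

**The rate.** For $d,\lambda\ge1$ and $r\in[0,1]$, let $\Delta_{d,\lambda}(r)=\omega_{d,\lambda}(r)+\varepsilon_{d,\lambda}$, where
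$$\omega_{d,\lambda}(r)=\sqrt{\frac{r\,\big(d\ln(e/r)+\lambda\big)}{m}},\qquad \varepsilon_{d,\lambda}=\frac{d\ln(e+m/d)+\lambda}{m},$$
and $\omega_{d,\lambda}(0)=0$. Whenever a confidence level $\delta\in(0,1]$ is given, $\lambda=\ln(2e/\delta)$.

## 3 Derandomization bounds

We link a predictor to a posterior through two numbers.

**Definition (Levels).** Let $h$ be a predictor, not necessarily in $\mathcal H$. Numbers $b_0,b_1\in[0,1]$ are *levels* of $h$ for $Q$ if $\mathcal I_Q\le b_0$ on $E_0$ and $\mathcal I_Q\ge b_1$ on $E_1$. For $\theta\in(0,1]$, the numbers of *ambiguous examples* are
$$A_0=\#\{j:z_j\in E_0,\ \mathcal I_Q(z_j)>b_1-\theta\},\qquad A_1=\#\{j:z_j\in E_1,\ \mathcal I_Q(z_j)<b_0+\theta\}.$$

Every predictor has the trivial levels $(b_0,b_1)=(1,0)$, and Section 4 gives informative ones. Both counts are zero when $\theta\le b_1-b_0$.

### 3.1 A general bound

**Theorem 1 (Uniform conditional PAC-Bayes).** *For any $\mathcal D$, $P$ and $\delta$, the following holds with probability at least $1-\delta$, simultaneously for all $Q$ with $\kappa(Q)<\infty$, all predictors $h$, all levels of $h$ for $Q$, and all $\theta\in(0,1]$. Write $d=\kappa(Q)/\theta^2$.*

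*(a) The risk of $h$ satisfies*
$$R_S(h)-\frac{A_1}{m}-C\Delta_{d,\lambda}\big(R_S(h)\big)\ \le\ R_{\mathcal D}(h)\ \le\ R_S(h)+\frac{A_0}{m}+C\Delta_{d,\lambda}\Big(R_S(h)+\frac{A_0}m\Big).$$

*(b) For every posterior $Q'$ and every $i\in\{0,1\}$ with $m_i>0$ and $\mathcal D[E_i]>0$,*
$$\mathrm{hel}^2\big(R_S(Q'\mid E_i),\,R_{\mathcal D}(Q'\mid E_i)\big)\le \frac{C}{m_i}\Big[\mathrm{KL}(Q'\|P)+A_0+A_1+d\ln\Big(e+\frac md\Big)+\lambda\Big].$$

Appendix B contains full proofs of all our results.

Part (b) extends the conditional theorem of Leblanc and Germain to learned predictors. For a fixed $h\in\mathcal H$, their theorem bounds the $\mathrm{kl}$ between the same two quantities by $[\mathrm{KL}(Q'\|P)+\ln(2\sqrt m/\delta)]/m_i$. We recover a right-hand side of this order by giving half of the prior mass to $h$, taking $Q$ to be the point mass at $h$, and using levels $(0,1)$ with $\theta=1$. The change of divergence is needed: with $\mathrm{kl}$ in place of $\mathrm{hel}^2$, part (b) is false (Appendix B.4).

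Part (a) is to be compared with their triple bound. In its applications to majority votes, one has constants $c_0<c_1$ with $\mathcal I_Q\ge c_i$ on $E_i$. That bound is then an upper estimate of
$$\frac{R_{\mathcal D}(Q)-c_0}{c_1-c_0}=R_{\mathcal D}(h)+\frac{\mathcal D\big[\mathcal I_Q-c_{\ell(h,\cdot)}\big]}{c_1-c_0}. \tag{1}$$
The last term does not depend on $m$, and it is positive unless $\mathcal I_Q$ equals its worst-case value almost surely. With $b_1=c_1$, our leading term is $S[\mathcal I_Q>c_1-\theta]$. As $\theta\to0$ it decreases to $S[\mathcal I_Q\ge c_1]$, which by Markov's inequality never exceeds the empirical version of (1).

### 3.2 Relative deviations from Rademacher averages

Throughout, the $\sigma_j$ are independent uniform signs.

**Definition (Rademacher constant).** A class $\mathcal G$ of real functions has *Rademacher constant at most $d$* if, for every $N$ and all points $z_1,\dots,z_N$, with repetitions allowed,
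$$\mathbb E\sup_{g\in\mathcal G}\sum_{j=1}^N\sigma_jg(z_j)\le\sqrt{dN}.$$

**Theorem 2 (Relative deviations).** *Let $d,\lambda\ge1$, and let $\mathcal G$ have Rademacher constant at most $d$. With probability at least $1-e^{-\lambda}$, every $g\in\mathcal G$ satisfies, with $r=S[g>0]$,*
$$\mathcal D[g\ge1]\le r+C\Delta_{d,\lambda}(r)\qquad\text{and}\qquad \mathcal D[g>0]\ge S[g\ge1]-C\Delta_{d,\lambda}(r).$$

*Proof sketch.* Suppose that $g$ is positive on $s$ sample points. If these points were known in advance, the relevant Rademacher sum would have order $\sqrt{ds}$ rather than $\sqrt{dm}$. We build a family of $(6m/s)^{O(d)}$ sets of size at most $s$, called containers. One of them covers all but $s/2$ of the points where $g$ exceeds a slightly higher threshold. Repeating this on the uncovered points gives containers of sizes $s,s/2,s/4,\dots$, whose contributions sum to $O(\sqrt{sd\ln(em/s)})$. A ghost sample transfers this estimate to $\mathcal D$. ∎

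Theorem 1(a) follows by applying Theorem 2 to rescaled versions of $\mathcal I_Q$. Part (b) also uses a change of measure.

### 3.3 Optimality

The next result is a PAC-Bayesian counterpart of the lower bound of Grønlund et al. (2020). It applies even when no example is ambiguous.

**Proposition 3 (Lower bound).** *Let $\theta\in(0,1/2]$ and $r\in(0,e^{-54}]$, and let $s,m\ge1$ be integers. There are a finite set of binary voters, a prior $P$ and a distribution $\mathcal D$ for which the following holds with probability at least $1/2$. Some $Q$ with $\mathrm{KL}(Q\|P)\le3s\theta^2$ has a majority vote $h$ with levels $b_1-b_0=\theta$, risk $R_{\mathcal D}(h)=r$, and*
$$R_S(h)=0\quad\text{if } m\le\frac{s\ln(1/r)}{4r},\qquad\quad R_S(h)\le r-\sqrt{\frac{rs\ln(1/r)}{18m}}\quad\text{otherwise.}$$

If $s\theta^2\ge1$, then $d\le4s$. The second case shows that the term $\sqrt{rd\ln(e/r)/m}$ is necessary. The first case, with $r=\frac s{8m}\ln\frac ms$ and $m/s$ large, shows that $d\ln(e+m/d)/m$ is necessary.

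## 4 Derandomization bounds for majority votes

Let $h_{\mathbf p}$ be the vote of base classifiers $f_1,\dots,f_n$ with weights $\mathbf p\in\mathbb R^n$. Ties count as errors.

### 4.1 Categorical, Dirichlet and binary Gaussian assumptions

Let $\mathbf s(z)\in\{\pm1\}^n$ have $i$-th entry $+1$ exactly when $f_i$ is correct on $z$. In the three settings covered by the partition bound, the loss is $\ell(h_{\mathbf w},z)=\mathbb 1\{\mathbf w\cdot\mathbf s(z)\le0\}$. For the posterior $Q$ with parameter $\mathbf p$, one has $\mathcal I_Q(z)=F(\mathbf p\cdot\mathbf s(z))$, with $F$ as follows (Langford and Shawe-Taylor, 2002; Zantedeschi et al., 2021).

| Posterior | $F(t)$ |
|---|---|
| Categorical | $(1-t)/2$ |
| Dirichlet | $I_{1/2}\big(\frac{\lVert\mathbf p\rVert_1+t}2,\frac{\lVert\mathbf p\rVert_1-t}2\big)$ |
| Gaussian $\mathcal N(\mathbf p,\mathbf I)$ | $\mathbb P\big(\mathcal N(0,1)\ge t/\sqrt n\big)$ |

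Here $I_{1/2}$ is the regularized incomplete beta function. Each $F$ is strictly decreasing and satisfies $F(-t)=1-F(t)$. Let
$$\bar p=\min_{\mathbf s\in\{\pm1\}^n}|\mathbf p\cdot\mathbf s|$$
be the value of the partition problem. The partition bound uses the constant $c_1=F(-\bar p)$.

**Corollary 4 (Majority vote).** *In each setting, $(1-c_1,c_1)$ are levels of $h_{\mathbf p}$. With probability at least $1-\delta$, every $\mathbf p$ with $\bar p>0$ satisfies*
$$|R_{\mathcal D}(h_{\mathbf p})-R_S(h_{\mathbf p})|\le C\Delta_{d,\lambda}\big(R_S(h_{\mathbf p})\big),\qquad d=\frac{\kappa(Q)}{(2c_1-1)^2}.$$
*For every fixed $\mathbf p$, including those with $\bar p=0$, the upper bound of Theorem 1(a) with $\theta=m^{-1/4}$ converges in probability to $R_{\mathcal D}(h_{\mathbf p})$.*

By contrast, for a Categorical posterior with $c_0=0$, the quantity (1) is at least the risk of the best single voter.

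### 4.2 Multi-class classification

The plurality vote errs exactly when its margin
$$M_{\mathbf p}(x,y)=\sum_{i:f_i(x)=y}p_i-\max_{y'\ne y}\sum_{i:f_i(x)=y'}p_i$$
is nonpositive. We consider two cases.

- **Categorical.** Here $\mathbf p$ lies in the simplex, $K(\mathbf p)=\mathrm{KL}(\mathbf p\|P)$ and $\bar M_{\mathbf p}=M_{\mathbf p}$. After normalization, this includes votes weighted by a Dirichlet parameter.
- **Gaussian.** Here the prior is $\mathcal N(\mathbf p_0,\mathbf I)$, the KL divergence is $K(\mathbf p)=\|\mathbf p-\mathbf p_0\|_2^2/2$, and $\bar M_{\mathbf p}=M_{\mathbf p}/\sqrt n$.

**Proposition 5 (Multi-class vote).** *In either case, for any number of classes, the following holds with probability at least $1-\delta$ for all $\mathbf p$ and all $\theta\in(0,1]$:*
$$\mathcal D[M_{\mathbf p}\le0]\le r+C\Delta_{d,\lambda}(r),\qquad r=S[\bar M_{\mathbf p}<\theta],\qquad d=\frac{1+K(\mathbf p)}{\theta^2}.$$

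### 4.3 Infinitely many voters

Let $\mathcal H$ be any class of $\{\pm1\}$-valued voters with the zero-one loss, so that $v$ is its VC-dimension. Set $f_Q=\mathbb E_{h'\sim Q}h'$.

**Corollary 6 (Optimal margin bound).** *With probability at least $1-\delta$, for all $Q$ with $\kappa(Q)<\infty$ and all $\theta\in(0,1]$,*
$$\mathcal D[yf_Q(x)\le0]\le r+C\left(\sqrt{\frac{r\,(d\ln(e/r)+\lambda)}m}+\frac{d\ln(e+m/d)+\lambda}m\right),$$
*where $r=S[yf_Q(x)<\theta]$ and $d=(1+\min\{\mathrm{KL}(Q\|P),v\})/\theta^2$.*

## 5 Bound evaluation

Theorem 1 is uniform in $\theta$, so this parameter can be chosen after training. It does not require solving the partition problem, since $(1/2,1/2)$ are always levels in Section 4.1.

We have not optimized $C$, and the partition bound may be numerically smaller at practical sample sizes. One may take the smaller of the two bounds, each at level $\delta/2$. When $\bar p>0$, a union bound also gives explicit constants.

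**Proposition 7 (Explicit constants).** *In the setting of Section 4.1, let $J=\#\{i:|p_i|\ge\bar p\}$ and $L(\mathbf p)=J\ln(2n)+J^2\ln2$. With probability at least $1-\delta$, every $\mathbf p$ with $\bar p>0$ satisfies*
$$\mathrm{kl}\big(R_S(h_{\mathbf p})\,\|\,R_{\mathcal D}(h_{\mathbf p})\big)\le\frac{L(\mathbf p)+\ln(2/\delta)}m .$$

For example, take three equally weighted voters whose error sets partition the example space. The Categorical partition bound, with $(c_0,c_1)=(0,2/3)$, is at least $1/2$ for every $m$. Proposition 7 gives less than $0.016$ for $m=1000$ and $\delta=0.05$.

## 6 Related works

### 6.1 Derandomization approaches

The factor-2 bound, the C-bound (Lacasse et al., 2006) and the second-order bound (Masegosa et al., 2020) control a vote through one or two moments of $\mathcal I_Q$. Like (1), they generally keep a bias. Bastian et al. (2026a) extend the partition approach to lower bounds on the risk. Disintegrated bounds (Bastian et al., 2026b) certify a vote drawn from the posterior, rather than one chosen by the learner. Lemire Paquin et al. (2026) derandomize smooth losses.

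### 6.2 Margin bounds

Consistent bounds with deviation of order $\sqrt{d/m}$ are classical (Koltchinskii and Panchenko, 2002; Kakade et al., 2008). PAC-Bayesian margin bounds that improve for small empirical error include those of Langford et al. (2001), with a factor $\ln m$, and Biggs et al. (2022), with a Dirichlet divergence and an additive derandomization penalty.

Omitting confidence terms, the closest results have the form $r+C\big(\sqrt{rdL_1/m}+dL_2/m\big)$, where $r$ is the empirical margin loss. In the table, $\Gamma(t)=\ln t\,(\ln\ln t)^2$.

| Work | Complexity $d\theta^2$ | $L_1$ | $L_2$ |
|---|---|---|---|
| Srebro et al. (2010) | Rademacher constant | $\ln^3m$ | $\ln^3m$ |
| Gao and Zhou (2013) | $\ln n$ | $\ln m$ | $\ln m$ |
| Høgsgaard and Larsen (2025) | VC-dimension | $\Gamma(m/d)$ | $\Gamma(m/d)$ |
| Larsen and Schalburg (2025) | $\ln n$ | $\ln(e/r)$ | $\ln(m/d)$ |
| Høgsgaard (2026) | VC-dimension | only $r=0$ | $\ln(m/d)$ |
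| **This paper** | Rademacher constant, KL or VC-dimension | $\ln(e/r)$ | $\ln(m/d)$ |

### 6.3 Contributions in context

Under a uniform prior on $n$ voters, $\mathrm{KL}(Q\|P)\le\ln n$. Corollary 6 therefore contains the theorem of Larsen and Schalburg, and has a smaller order when $\kappa(Q)\ll\ln n$. They ask whether $L_1=\ln(e/r)$ is attainable for VC classes, and Corollary 6 shows that it is. Its case $r=0$ recovers the theorem of Høgsgaard.

To our knowledge, Lemmas 8 and 9 below are new. Bounding a packing by random sampling goes back to Dudley (1978) and Haussler (1995). Containers in a closely related sense were built for halfspaces by Braverman et al. (2021). Iterating over margins to localize a bound is an idea of Koltchinskii and Panchenko (2002). The conditional Gibbs risks and the partition constants are due to Leblanc and Germain.

## 7 Conclusion

Conditional Gibbs risks can be estimated for a learned predictor, at a cost set by a posterior that separates its errors from its correct predictions. The same posterior gives two-sided bounds on the risk of that predictor, at a rate that is optimal up to a constant.

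**Future work.** The main remaining question is whether Theorem 1 holds with constants small enough to serve as a training objective.

## Appendix A. Results from the literature

Facts given without attribution can be found in Boucheron et al. (2013).

**(F1) Contraction** (Meir and Zhang, 2003). If each $\psi_j:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then
$$\mathbb E\sup_g\sum_j\sigma_j\psi_j(g(z_j))\le L\,\mathbb E\sup_g\sum_j\sigma_jg(z_j).$$

**(F2) Vector contraction** (Maurer, 2016). If the functions $g$ take values in $\mathbb R^k$ and each $\psi_j:\mathbb R^k\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm, the same left-hand side is at most $\sqrt2L\,\mathbb E\sup_g\sum_{j,y}\sigma_{jy}g_y(z_j)$.

**(F3) Symmetrization.** For independent $z_1,\dots,z_N$ with law $\mu$,
$$\mathbb E\sup_g\sum_j\big(g(z_j)-\mu[g]\big)\le2\,\mathbb E\sup_g\sum_j\sigma_jg(z_j).$$

**(F4) Bounded differences.** If a function $Z$ of $k$ independent signs changes by at most $2$ when one sign is flipped, then $\mathbb P(Z>\mathbb EZ+\sqrt{2kt})\le e^{-t}$ for $t>0$.

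**(F5) Change of measure.** For bounded $V$, we have $\mathbb E_QV\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^V$.

Suppose that each $V(h')$ is a sum of $N$ independent signs with coefficients in $[-1,1]$. Applying this inequality to $\eta V$ and using Jensen's inequality gives
$$\mathbb E\sup_{Q:\,\mathrm{KL}(Q\|P)\le K}\mathbb E_QV\le\inf_{\eta>0}\frac{K+\eta^2N/2}{\eta}=\sqrt{2KN}.$$

**(F6) VC classes** (Dudley's entropy integral with Haussler, 1995). A $\{0,1\}$-valued class of VC-dimension $v$ has Rademacher constant at most $Cv$. The same then holds for the class of its mixtures.

**(F7) Reverse Chernoff bound** (Klein and Young, 2015). Let $X$ be binomial with mean $\mu$ and success probability at most $1/2$. If $0<\eta\le1/2$ and $\eta^2\mu\ge3$, then $\mathbb P(X\le(1-\eta)\mu)\ge e^{-9\eta^2\mu}$.

## Appendix B. Mathematical proofs

We drop the subscripts $d,\lambda$ when they are clear. The function $\omega$ is nondecreasing on $[0,1]$. For $r,r'\in[0,1]$ and $c\ge1$,
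$$r'\le cr\ \Longrightarrow\ \omega(r')\le\sqrt c\,\omega(r),\qquad\qquad \omega(r)^2\le2\varepsilon\max\{r,\varepsilon\}. \tag{2}$$
The first claim follows from monotonicity if $r'\le r$, and from $\ln(e/r')\le\ln(e/r)$ otherwise.

For the second claim, if $\varepsilon\ge1$ then $\omega(r)^2\le(d+\lambda)/m\le\varepsilon^2$. Otherwise $w=\max\{r,\varepsilon\}$ lies in $[d/m,1]$. Then $\ln(e/w)\le2\ln(e+m/d)$, so $\omega(r)^2\le\omega(w)^2\le2\varepsilon w$.

### B.1 Containers

In this subsection the points $z_1,\dots,z_m$ are fixed, $[m]=\{1,\dots,m\}$, and $\mathcal G$ has Rademacher constant at most $d$, with $d\ge1$.

**Lemma 8 (Containers).** *Let $U\subseteq[m]$, let $k\in(0,m]$ be real, and let $0<b-a\le1$. For $g\in\mathcal G$, set*
$$B(g)=\{j\in U:g(z_j)>a\},\qquad T(g)=\{j\in U:g(z_j)>b\}.$$
*There is a family $\mathcal B$ of subsets of $U$, each of size at most $k$, such that*
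$$\ln|\mathcal B|\le\frac{65\,d}{(b-a)^2}\ln\frac{6m}k,$$
*and every $g$ with $|B(g)|\le k$ has some $B\in\mathcal B$ with $|T(g)\setminus B|\le k/2$.*

*Proof.* Start with $\mathcal B=\{\emptyset\}$. While some $g$ with $|B(g)|\le k$ has no suitable $B\in\mathcal B$, add $B(g)$ to the family. Since $T(g)\subseteq B(g)$, each step adds a new set, so the process stops. Let $g_1,\dots,g_M$ be the selected functions and $T_i=T(g_i)$. By construction,
$$k/2<|T_i|\le k,\qquad |T_i\setminus B(g_{i'})|>k/2\quad\text{for all } i'<i. \tag{3}$$

Let $\psi$ equal $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$, and be linear in between. Let $N=\lceil64d/(b-a)^2\rceil$. For $(j_1,\dots,j_N)\in T_i^N$, define
$$Z_i=\sup_{g\in\mathcal G}\bigg[\frac1N\sum_{l=1}^N\psi(g(z_{j_l}))-\frac1{|T_i|}\sum_{j\in T_i}\psi(g(z_j))\bigg].$$
Taking $g=g_i$ shows that $Z_i\ge0$. For a uniformly random tuple, (F3) and (F1) give
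$$\mathbb EZ_i\le\frac{2}{b-a}\sqrt{\frac dN}\le\frac14 .$$
Call a tuple of $T_i^N$ *$i$-good* if $Z_i<1/2$. By Markov's inequality, there are at least $\frac12(k/2)^N$ such tuples.

No tuple is both $i$-good and $i'$-good with $i'<i$. Such a tuple would lie in $T_{i'}^N$, so $\psi\circ g_{i'}$ would have mean $1$ on it. Since it is $i$-good, $\psi\circ g_{i'}$ would have mean greater than $1/2$ on $T_i$. More than half of $T_i$ would then lie in $B(g_{i'})$, contradicting (3).

There are $m^N$ tuples in total, so $M\le2(2m/k)^N$. Hence $|\mathcal B|=M+1\le(6m/k)^N$, and $N\le65d/(b-a)^2$. ∎

Let $\varphi(t)=\min\{1,\max\{0,t-1\}\}$. This function is $1$-Lipschitz and satisfies $\mathbb 1\{t\ge2\}\le\varphi(t)\le\mathbb 1\{t>1\}$.

**Lemma 9 (Localized Rademacher sums).** *There is a universal $C_1$ such that, for $\lambda\ge1$, with probability at least $1-e^{-\lambda}$ over the signs,*
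$$\forall g\in\mathcal G:\qquad\Big|\frac1m\sum_{j=1}^m\sigma_j\varphi(g(z_j))\Big|\le C_1\,\omega\big(S[g>0]\big).$$

*Proof.* **Chains of containers.** Fix an integer $q\ge0$. For $i\ge0$, put $k_i=2^{-q-i}m$ and $a_i=i/(i+1)$. For every $U\subseteq[m]$, fix a family $\mathcal B_i(U)$ given by Lemma 8 with parameters $(U,k_i,a_i,a_{i+1})$.

A *chain* is a sequence $B_0,B_1,\dots$ with $B_i\in\mathcal B_i(U_i)$, where $U_i=[m]\setminus\bigcup_{l<i}B_l$. The sets of a chain are disjoint, and $|B_i|\le k_i$. Let $\mathcal C_{q,i}$ be the collection of all sets that occur in position $i$ of some chain. It does not depend on the signs. Since $a_{l+1}-a_l=1/((l+1)(l+2))$,
$$\ln|\mathcal C_{q,i}|\le\sum_{l=0}^i65d\,(l+2)^4\ln(6\cdot2^{q+l})\le65d\,(q+1)(i+2)^6 .$$

Suppose that $S[g>0]\le2^{-q}$. By induction, Lemma 8 provides a chain such that
$$\#\{j\in U_i:g(z_j)>a_i\}\le k_i\qquad\text{for all } i .$$
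Once $k_i<1$, the set on the left is empty. As $a_i<1$, the chain covers every $j$ with $g(z_j)>1$. Therefore
$$\sum_{j=1}^m\sigma_j\varphi(g(z_j))=\sum_{i\ge0}\ \sum_{j\in B_i}\sigma_j\varphi(g(z_j)). \tag{4}$$

**Union bound.** For a fixed $B\subseteq[m]$, apply (F1) and (F4) to $\varphi$ and to $-\varphi$. With probability at least $1-2e^{-t}$,
$$\sup_{g\in\mathcal G}\Big|\sum_{j\in B}\sigma_j\varphi(g(z_j))\Big|\le\sqrt{d|B|}+\sqrt{2t|B|}.$$
Use this for all $q,i\ge0$ and all $B\in\mathcal C_{q,i}$, with $t=66d(q+1)(i+2)^6+\lambda$. The total failure probability is at most
$$2e^{-\lambda}\sum_{q,i\ge0}e^{-(q+1)(i+2)^6}\le e^{-\lambda}.$$
Outside this event, (4) is bounded in absolute value by
$$C\sqrt{2^{-q}m\,\big(d(q+1)+\lambda\big)}\ \sum_{i\ge0}2^{-i/2}(i+2)^3,$$
and the series converges.

If $r=S[g>0]$ is positive, choose $q$ with $2^{-q-1}<r\le2^{-q}$. Then $2^{-q}<2r$ and $q+1\le2\ln(e/r)$, which gives the claim. If $r=0$, the sum vanishes. ∎

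### B.2 Proof of Theorem 2

**Step 1: ghost sample.** Put $u(g)=\max\{\mathcal D[g>0],S[g>0]\}$ and $C_2=9C_1+2$. We show that, with probability at least $1-e^{-\lambda}$,
$$\forall g\in\mathcal G:\qquad\big|\mathcal D[\varphi\circ g]-S[\varphi\circ g]\big|\le C_2\,\omega(u(g)). \tag{5}$$

Let $S'$ be an independent copy of $S$, and let $\rho(g)=\min\{1,S[g>0]+S'[g>0]\}$. Exchanging $z_j$ and $z_j'$ whenever $\sigma_j=-1$ preserves both $\rho$ and the law of $(S,S')$. It turns $S[\varphi\circ g]-S'[\varphi\circ g]$ into a difference of two Rademacher sums. Apply Lemma 9 to each of them, with $3\lambda$ in place of $\lambda$. This gives
$$\mathbb P\Big(\exists g:\ \big|S[\varphi\circ g]-S'[\varphi\circ g]\big|>4C_1\omega(\rho(g))\Big)\le2e^{-3\lambda}\le\tfrac12e^{-\lambda}. \tag{6}$$

Now fix $S$ and $g$ violating (5), and write $u=u(g)$. The variance of $\varphi\circ g$ is at most $u$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ over $S'$,
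$$S'[g>0]\le4u\qquad\text{and}\qquad\big|S'[\varphi\circ g]-\mathcal D[\varphi\circ g]\big|\le2\sqrt{u/m}\le2\omega(u).$$
In that case $\rho(g)\le5u$, and (2) gives
$$\big|S[\varphi\circ g]-S'[\varphi\circ g]\big|>9C_1\omega(u)\ge4C_1\omega(\rho(g)).$$
So (5) fails with probability at most twice the probability in (6).

**Step 2: removing the true mass.** For $i\ge0$, let $g^{(i)}=3^{i+1}g-1$. These functions form a class with Rademacher constant at most $9^{i+1}d$. Apply (5) to it with confidence parameter $9^{i+1}\lambda$. The failure probabilities sum to at most $e^{-\lambda}$, and we work outside their union.

Fix $g$, and put $r=S[g>0]$ and $u_i=\max\{r,\mathcal D[g\ge3^{-i}]\}$. For every $i\ge0$,
$$\mathbb 1\{g\ge3^{-i}\}\le\varphi\circ g^{(i)}\le\mathbb 1\{g>0\},\qquad\big|\mathcal D[\varphi\circ g^{(i)}]-S[\varphi\circ g^{(i)}]\big|\le3^{i+1}C_2\,\omega(u_{i+1}). \tag{7}$$

Let $\beta=\max\{r,\varepsilon\}$ and $w_i=\max\{u_i,\varepsilon\}\ge\beta$. By (7) and (2), with $C_3=1+3\sqrt2C_2$,
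$$w_i\le\beta+3^{i+1}C_2\sqrt{2\varepsilon w_{i+1}}\le3^iC_3\sqrt{\beta w_{i+1}}.$$
The sequence $t_i=\ln(w_i/\beta)$ is bounded and satisfies $t_i\le\ln C_3+i\ln3+t_{i+1}/2$. Iterating,
$$t_1\le\sum_{i\ge1}2^{1-i}(\ln C_3+i\ln3)=\ln(81C_3^2).$$
Since $u_1\le1$, it follows that $u_1\le81C_3^2\min\{1,\beta\}$. By (2),
$$\omega(u_1)\le9C_3\max\{\omega(r),\sqrt2\,\varepsilon\}\le C\Delta(r).$$
Both claims now follow from (7) with $i=0$. ∎

### B.3 Proof of Theorem 1

**Lemma 10 (Thresholds).** *Fix a set $W$ of examples and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, the following holds for all $Q$ with $\kappa(Q)<\infty$, all $f\in\{\mathcal I_Q,1-\mathcal I_Q\}$, all $a\in[-1,1]$ and all $\theta\in(0,1]$. With $d=\kappa(Q)/\theta^2$ and $r=S[W,f>a]$,*
$$\mathcal D[W,f\ge a+\theta]\le r+C\Delta_{d,\lambda}(r),\qquad\mathcal D[W,f>a]\ge S[W,f\ge a+\theta]-C\Delta_{d,\lambda}(r).$$

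*Proof.* The class $\{\mathcal I_Q:\kappa(Q)\le2^i\}$ has Rademacher constant at most $C_02^i$, for a universal $C_0\ge1$. This follows from (F6) if $1+v\le2^i$, and from (F5) otherwise.

For integers $i\ge0$, $j\ge1$ and $|l|\le2^j$, and for each of the two forms of $f$, consider the class of functions
$$g=\mathbb 1_W\cdot(2^jf-l),\qquad\kappa(Q)\le2^i .$$
By (F1), its Rademacher constant is at most $C_02^i4^j$. Apply Theorem 2 to it with confidence parameter $\lambda+2\cdot2^i4^j$. The total failure probability is at most
$$e^{-\lambda}\sum_{i\ge0,\,j\ge1}2^{j+3}e^{-2\cdot2^i4^j}\le e^{-\lambda}.$$

Given $(Q,a,\theta)$, choose $i,j,l$ with $\kappa(Q)\le2^i<2\kappa(Q)$, $\theta/4<2^{-j}\le\theta/2$ and $l=\lceil2^ja\rceil$. Then $d\le2^i4^j\le32d$, so the rate supplied by Theorem 2 is at most $C\Delta_{d,\lambda}$. Moreover,
$$W\cap\{f\ge a+\theta\}\subseteq\{g\ge1\}\subseteq\{g>0\}\subseteq W\cap\{f>a\}.$$
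The lemma follows because $\Delta$ is nondecreasing. ∎

**Proof of (a).** Fix $W$, and put $\pi=\mathcal D[W\cap E_i]$ and $\hat\pi=S[W\cap E_i]$. On the event of Lemma 10, we claim that
$$\hat\pi-\frac{A_i}m-C\Delta(\hat\pi)\le\pi\le\hat\pi+\frac{A_{1-i}}m+C\Delta\Big(\hat\pi+\frac{A_{1-i}}m\Big). \tag{8}$$

First take $i=1$ and $f=\mathcal I_Q$.

- With $a=b_1-\theta$, we have $E_1\subseteq\{f\ge a+\theta\}$ and $S[W,f>a]\le\hat\pi+A_0/m\le1$. This gives the upper bound.
- With $a=b_0$, we have $\{f>a\}\subseteq E_1$ and $S[W,f\ge a+\theta]\ge\hat\pi-A_1/m$. This gives the lower bound.

For $i=0$, argue in the same way with $f=1-\mathcal I_Q$, taking $a=1-b_0-\theta$ and then $a=1-b_1$.

Part (a) is (8) with $i=1$ and $W$ the whole example space. It fails with probability at most $e^{-\lambda}\le\delta/2$.

**Proof of (b).** Use (8) with an arbitrary confidence parameter $t\ge1$, and put $\eta=\varepsilon_{d,t}+(A_0+A_1)/m$. By (2),
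$$|\pi-\hat\pi|\le C\big(\sqrt{\hat\pi\eta}+\eta\big).$$
If $\hat\pi\ge\eta$, use $|\sqrt\pi-\sqrt{\hat\pi}|\le|\pi-\hat\pi|/\sqrt{\hat\pi}$. Otherwise, use $|\sqrt\pi-\sqrt{\hat\pi}|\le\sqrt{|\pi-\hat\pi|}$. In both cases,
$$(\sqrt\pi-\sqrt{\hat\pi})^2\le C\eta . \tag{9}$$

For $h'\in\mathcal H$ and $i,j\in\{0,1\}$, let $\pi_{ij}(h')=\mathcal D[E_i,\ \ell(h',\cdot)=j]$, and let $\hat\pi_{ij}(h')$ be its empirical version. Set
$$H(h')=\sum_{i,j}\Big(\sqrt{\pi_{ij}(h')}-\sqrt{\hat\pi_{ij}(h')}\Big)^2 .$$
For a large enough universal constant $C_4$, define
$$X(h',S)=\sup\Big[\frac{mH(h')}{C_4}-A_0-A_1-d\ln\Big(e+\frac md\Big)\Big]_+,$$
where the supremum runs over $Q$, $h$, the levels and $\theta$.

Fix $h'$ and apply (9) to the two sets $W=\{\ell(h',\cdot)=j\}$. This gives $\mathbb P(X(h',S)>t)\le2e^{-t}$ for all $t\ge1$. Hence
$$\mathbb E_Se^{X(h',S)/2}\le e^{1/2}+2e^{-1/2}\le3 .$$
By Fubini's theorem, Markov's inequality and (F5), with probability at least $1-\delta/2$,
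$$\forall Q':\qquad\mathbb E_{h'\sim Q'}X(h',S)\le2\,\mathrm{KL}(Q'\|P)+2\ln(6/\delta).$$
On this event, $m\,\mathbb E_{Q'}H$ is at most a constant times the bracket in (b).

Finally, let $\mathbf u=\big(\sqrt{\mathbb E_{Q'}\pi_{ij}}\big)_{j=0,1}$ and $\hat{\mathbf u}=\big(\sqrt{\mathbb E_{Q'}\hat\pi_{ij}}\big)_{j=0,1}$. The map $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, so $\|\mathbf u-\hat{\mathbf u}\|^2\le\mathbb E_{Q'}H$. Also, $\|\hat{\mathbf u}\|^2=m_i/m$. The left-hand side of (b) equals
$$\Big\|\frac{\hat{\mathbf u}}{\|\hat{\mathbf u}\|}-\frac{\mathbf u}{\|\mathbf u\|}\Big\|^2\le\frac{4\|\hat{\mathbf u}-\mathbf u\|^2}{\|\hat{\mathbf u}\|^2}\le\frac{4m\,\mathbb E_{Q'}H}{m_i}.$$
A union bound over the events used for (a) and (b) completes the proof. ∎

### B.4 Proof of Proposition 3

Let $N=\lfloor s/r\rfloor$. The inputs are $0,1,\dots,N$, all labelled $+1$. Each of $1,\dots,N$ has mass $r/s$, and $0$ has the remaining mass. The voters are all sign functions on these inputs.

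Under $P$, a voter errs independently at each input with probability $(1-\theta)/2$. For a set $T$ of inputs, $Q_T$ raises this probability to $(1+\theta)/2$ on $T$. The majority vote of $Q_T$ errs exactly on $T$ and has levels $\big(\frac{1-\theta}2,\frac{1+\theta}2\big)$. If $T\subseteq[N]$ and $|T|=s$, its risk is $r$ and
$$\mathrm{KL}(Q_T\|P)=s\theta\ln\frac{1+\theta}{1-\theta}\le3s\theta^2 .$$

Let $X_j$ count the occurrences of $j\in[N]$ in the sample. Put $\mu=mr/s$ and $L=\ln(1/r)\ge54$. We choose $\tau$ with $\mathbb P(X_j\le\tau)\ge\sqrt r$.

- If $\mu\le L/4$, take $\tau=0$. Then $\mathbb P(X_j=0)\ge e^{-2\mu}\ge\sqrt r$.
- Otherwise, take $\tau=(1-\eta)\mu$ with $\eta=\sqrt{L/(18\mu)}\le1/2$, and use (F7).

Let $Y=\#\{j\in[N]:X_j\le\tau\}$. Then $\mathbb EY\ge s/(2\sqrt r)\ge8s$. For $l\ne j$, the probability $\mathbb P(X_l\le\tau\mid X_j)$ is nondecreasing in $X_j$. The indicators in $Y$ therefore have nonpositive covariances, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y<s)\le4/\mathbb EY\le1/2$.

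When $Y\ge s$, let $T$ consist of $s$ inputs with $X_j\le\tau$. The empirical risk is then at most $s\tau/m$, which is the stated value in both cases. ∎

**Why Theorem 1(b) fails for $\mathrm{kl}$.** Keep these voters and this prior, with $\theta=1/2$ and $N$ arbitrary. Give mass $1/2$ to input $0$ and mass $1/(2N)$ to each other input. With probability $1-2^{-m}$, the sample contains some $j\ne0$.

Let $h$ be the vote of $Q_{\{0,j\}}$. Let $Q'$ be the prior conditioned on erring at $j$ and not at $0$, so that $\mathrm{KL}(Q'\|P)=\ln(16/3)$. Then
$$R_S(Q'\mid E_1)\ge\frac1m,\qquad R_{\mathcal D}(Q'\mid E_1)=\frac1{N+1}.$$
As $N\to\infty$, the $\mathrm{kl}$ between these values diverges, while the right-hand side of (b) stays bounded.

### B.5 Proofs for Sections 4 and 5

**Corollary 4.** On $E_0$ we have $\mathbf p\cdot\mathbf s(z)\ge\bar p$, and on $E_1$ we have $\mathbf p\cdot\mathbf s(z)\le-\bar p$. This gives the levels $(1-c_1,c_1)$. If $\bar p>0$, apply Theorem 1(a) with $\theta=2c_1-1$, for which $A_0=A_1=0$.

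For any $\mathbf p$, strict monotonicity of $F$ gives $E_1=\{\mathcal I_Q\ge c_1\}$. The leading term $S[\mathcal I_Q>c_1-m^{-1/4}]$ therefore has mean tending to $R_{\mathcal D}(h_{\mathbf p})$, and its variance is at most $1/(4m)$. The loss class consists of homogeneous halfspaces in $\mathbf s(z)$, so $\kappa(Q)\le n+1$. Thus $d=O(\sqrt m)$ and $\Delta_{d,\lambda}(1)\to0$. ∎

**Proposition 5.** The map $\mathbf u\mapsto u_y-\max_{y'\ne y}u_{y'}$ is a minimum of linear forms of norm $\sqrt2$, so it is $\sqrt2$-Lipschitz. By (F2), for any $N$ examples,
$$\mathbb E\sup_{K(\mathbf p)\le K}\sum_{j=1}^N\sigma_jM_{\mathbf p}(z_j)\le2\,\mathbb E\sup_{K(\mathbf p)\le K}\mathbf p\cdot\mathbf V,\qquad V_i=\sum_{j=1}^N\sigma_{j,f_i(x_j)} .$$
Each $V_i$ is a sum of $N$ independent signs, whatever the number of classes.

In the Categorical case, (F5) bounds the right-hand side by $2\sqrt{2KN}$. In the Gaussian case, $\mathbb E[\mathbf p_0\cdot\mathbf V]=0$ and $\mathbb E\|\mathbf V\|_2\le\sqrt{nN}$, so it is at most $2\sqrt{2KnN}$. In both cases, $\{\bar M_{\mathbf p}:K(\mathbf p)\le K\}$ has Rademacher constant at most $8K$.

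For integers $i,j\ge0$, apply Theorem 2 to the functions $g=1-2^j\bar M_{\mathbf p}$ with $1+K(\mathbf p)\le2^i$. Use Rademacher constant $8\cdot2^i4^j$ and confidence parameter $\lambda+2\cdot2^i4^j$. The failure probabilities sum to at most $e^{-\lambda}\le\delta$.

Given $(\mathbf p,\theta)$, take the smallest admissible $i$ and the $j$ with $\theta/2<2^{-j}\le\theta$. Then $d\le2^i4^j\le8d$. The claim follows from $\{g\ge1\}=\{M_{\mathbf p}\le0\}$ and $\{g>0\}\subseteq\{\bar M_{\mathbf p}<\theta\}$. ∎

**Corollary 6.** Since $yf_Q(x)=1-2\mathcal I_Q(x,y)$, the vote has levels $(1/2,1/2)$. Apply Theorem 1(a) with $\theta/2$ in place of $\theta$. Then $R_S(h)+A_0/m=S[yf_Q(x)<\theta]$. ∎

**Proposition 7.** If $|p_i|<\bar p$, flipping $s_i$ changes $\mathbf p\cdot\mathbf s$ by less than $2\bar p$, so it cannot change its sign. Averaging over all such coordinates shows that
$$\operatorname{sign}(\mathbf p\cdot\mathbf s)=\operatorname{sign}\sum_{i:|p_i|\ge\bar p}p_is_i .$$
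In particular, $J\ge1$. There are at most $2\sum_{l<J}\binom{2^J-1}{l}\le2^{J^2}$ homogeneous threshold functions on $\{\pm1\}^J$ (Cover, 1965). Hence at most $n^J2^{J^2}$ error sets arise for a given $J$.

For a fixed error set, Chernoff's bound gives $\mathbb P\big(m\,\mathrm{kl}(R_S\|R_{\mathcal D})>t\big)\le2e^{-t}$. Take $t=L(\mathbf p)+\ln(2/\delta)$. The failure probabilities sum to at most $\sum_{J\ge1}2^{-J}\delta=\delta$. ∎
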